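# Optimal Constraint-Violation Bounds for One-shot Neural Combinatorial Solvers: The Cardinality-Constrained Case and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot neural solvers can select $k$ of $m$ items by adding Gumbel noise of scale $\sigma$ to predicted scores and applying a Sinkhorn layer of temperature $\tau$. Wang et al. (2023) bounded the constraint violation of this layer, i.e. its expected distance to a feasible solution, by a quantity that grows with $m$. We determine the worst-case violation. For all scores it is at most $\min\{\lambda,\sqrt\lambda,\sqrt{2k(m-k)/m}\}$, where
$$\lambda=2\log 2\cdot\frac{\tau}{\sigma}\sum_{j=0}^{k-1}\frac{m-k}{m-j}<1.39\,\frac{k\tau}{\sigma}.$$
The coefficient of $\tau/\sigma$ is the best possible for every $(m,k)$, and the whole bound is tight up to an absolute constant for every $(m,k,\tau,\sigma)$. We also show that tied scores are exactly the worst case in $\ell_1$ distance, and that the violation decays exponentially in the score gap. Finally, we obtain the optimal rate under arbitrary side constraints. It depends only on $k$, $\tau/\sigma$ and the edge length of the feasible polytope.

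## 1 Introduction

A one-shot network for combinatorial optimization (CO) is trained on a relaxed solution but must return a discrete one (Karalias & Loukas, 2020). The constraint violation (CV) measures the distance between the two. For cardinality constraints, Wang et al. (2023) combined the optimal transport (OT) top-$k$ layer of Xie et al. (2020) with Gumbel noise. Their main result, Proposition 2.4 of that paper, bounds the CV of the resulting layer, CardNN-GS, even when scores are tied.

That result leaves three questions. 1) *Must the violation grow with the number of candidates?* The bound is $m\tau$ times a sum over all pairs of items, which is of order $m^3\tau/\sigma$ at tied scores, up to a logarithm. Its simplified form, their Corollary 2.5, omits the sum and still has a factor $m$. 2) *Which scores are worst, and how much does separation help?* 3) *Can the violation be controlled when other constraints are present?* To our knowledge, later work has not sharpened the bound (see Appendix A). This paper answers all three questions.

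Table 1: CV bounds, up to constants. $\Delta$ is the gap between the $k$-th and $(k+1)$-th scores, $\rho=\max\{\sigma,\tau\}$, $\mu=k\tau/\sigma$, and $D$ bounds the Hamming length of the edges of the feasible polytope. Logarithms are ignored in the middle column.

| | Wang et al. (2023) | this paper |
|---|---|---|
| tied scores | $m^3\tau/\sigma$ (simplified to $m\tau/\sigma$) | $\min\{\lambda,\sqrt\lambda,\sqrt{k(m-k)/m}\}$ |
| gap $\Delta$ | $m\tau/(\sigma+\Delta)$ plus further terms | $m(\tau/\rho)e^{-\Delta/(8\rho)}$ |
| side constraints | not covered | $\min\{\sqrt D\mu,\sqrt{D\mu},\sqrt k\}$ |
| exceptional event | probability $\epsilon$ | none |
| worst-case lower bound | none | matching |

**Our contributions are:**

- **The optimal bound for cardinality constraints.** Theorem 2.2 holds for all scores and temperatures, and Theorem 2.3 shows that its constant and its rate are optimal. The main new tool is a pointwise inequality that bounds the violation by the divergence of an auxiliary top-$k$ layer.
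- **Dependence on the scores.** Tied scores maximize the $\ell_1$ violation in stochastic order (Theorem 2.5). Separated scores give exponentially small violation (Theorem 2.6).
- **Arbitrary side constraints.** Theorem 3.1 covers every family of $k$-element sets, with a matching worst-case lower bound.

## 2 Constraint Violation of Cardinality-Constrained Layers

### 2.1 CardNN-GS: The Layer and Its Violation

Fix $1\le k<m$, scores $\mathbf s\in\mathbb R^m$ and $\tau,\sigma>0$. The perturbed scores are $\mathbf y=\mathbf s+\sigma\mathbf G$, where the $G_i$ are independent with the Gumbel density $p(g)=\exp(-g-e^{-g})$. We write
$$f(u)=\frac1{1+e^u},\qquad H(a)=-a\log a-(1-a)\log(1-a).$$

Algorithm 1 of Wang et al. (2023) computes a $2\times m$ transport matrix with rows $\mathbf 1-\mathbf x$ and $\mathbf x$. Item $i$ costs $y_i-s_{\min}$ in the first row and $s_{\max}-y_i$ in the second, and the entropic regularizer has weight $\tau$. As in that paper, we assume that Sinkhorn has converged. The transport cost is a constant minus $2\langle\mathbf y,\mathbf x\rangle$, so
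$$\mathbf x=\arg\max\Big\{\langle\mathbf y,\mathbf x\rangle+\frac\tau2\sum_iH(x_i):\ \mathbf x\in[0,1]^m,\ \sum_ix_i=k\Big\}.\tag{1}$$
The Lagrange conditions give $x_i=f\big(2(t(\mathbf y)-y_i)/\tau\big)$, where $t(\mathbf y)$ is determined by $\sum_ix_i=k$. Since $-1/4\le f'<0$,
$$0\le x_i-x_j\le\frac{y_i-y_j}{2\tau}\qquad\text{whenever }y_i\ge y_j.\tag{2}$$
Let $\mathbf x^*$ be the indicator of the $k$ largest entries of $\mathbf y$. By (2), it is a nearest $k$-hot vector to $\mathbf x$ in both $\ell_1$ and $\ell_2$.

**Definition 2.1** (Constraint violation). Put $V=\|\mathbf x-\mathbf x^*\|_1$ and $W=\sqrt2\,\|\mathbf x-\mathbf x^*\|_2$. The constraint violation is $CV=\mathbb E\,W$.

Here $W$ is the Frobenius distance between the soft and hard transport matrices. Thus $CV$ is the quantity $CV_{\text{CardNN-GS}}$ of Wang et al. (2023).

### 2.2 The Optimal Bound

Define
$$\kappa=\sum_{j=0}^{k-1}\frac{m-k}{m-j}<k,\qquad \lambda=2\log2\cdot\frac{\kappa\tau}{\sigma},\qquad \Phi=\min\Big\{\lambda,\sqrt\lambda,\sqrt{\tfrac{2k(m-k)}m}\Big\}.$$

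**Theorem 2.2.** *For all $m,k,\mathbf s,\tau,\sigma$, we have $\mathbb E\,V\le\lambda$ and $CV\le\Phi$.*

*Proof sketch:* We construct a $C^1$ map $\mathbf z$ into the feasible set of (1) such that $V\le(2\log2)\,\tau\operatorname{div}\mathbf z$ at every point. Integration by parts gives $\sigma\,\mathbb E\operatorname{div}\mathbf z=\mathbb E\sum_iz_i(1-e^{-G_i})$. This is at most the expected sum of the $k$ largest values of $1-e^{-G_i}$, which equals $\kappa$. The full proof is in Appendix C.1. □

**Theorem 2.3.** *Suppose that all scores are equal.*

*(a) For every $m$ and $k$, $CV/\lambda\to1$ as $\tau/\sigma\to0$.*

*(b) For all $m,k,\tau,\sigma$, $CV\ge\Phi/2200$. This also holds for every measurable layer $\mathbb R^m\to[0,1]^m$ that satisfies (2).*

The proof is in Appendix C.2. Together, the two theorems give the identity
$$\sup_{\mathbf s,\tau,\sigma}\ \frac\sigma\tau\,CV=2\log2\sum_{j=0}^{k-1}\frac{m-k}{m-j}.$$
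In particular, $\tau\le\delta\sigma/(1.39k)$ guarantees $CV\le\delta$ for any number of candidates. By part (b), no other layer satisfying (2) has a better worst-case rate.

*Remark* 2.4 (Comparison at ties). For equal scores, Proposition 2.4 of Wang et al. (2023) gives the expression
$$\frac{(\log2)\,m^2(m-1)\,\tau}{8(1-\epsilon)\sigma}\,\log\Big(\sigma+\frac{2\sigma}{|\log(1-\epsilon)|}\Big).$$
Take their facility location setting $m=500$, $k=30$, $\tau=0.05$, $\sigma=0.25$, with $\epsilon=0.05$. The expression exceeds $5\cdot10^6$, whereas Theorem 2.2 gives $CV<2.9$ for all scores. The displayed logarithm is also negative for small $\sigma$, so the earlier statement needs a correction there. Our proofs do not use it.

### 2.3 Dependence on the Scores

In $\ell_1$ distance, the worst scores can be identified exactly at every temperature.

**Theorem 2.5.** *For all $m,k,\tau,\sigma$ and $a\ge0$, the probability $\mathbb P(V>a)$ is maximized over $\mathbf s$ by equal scores (proof in Appendix C.3).*

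Away from ties, only the items near the selection boundary contribute. Let $\phi_1\ge\dots\ge\phi_m$ be the sorted scores, $\Delta=\phi_k-\phi_{k+1}$ and $\rho=\max\{\sigma,\tau\}$.

**Theorem 2.6.** *For every $t\in[\phi_{k+1},\phi_k]$,*
$$CV\le\mathbb E\,V\le\frac{6\tau}{\rho}\sum_{i=1}^m\exp\Big(-\frac{|s_i-t|}{4\rho}\Big).$$

The proof is in Appendix C.4. Taking $t$ to be the midpoint and using $e^{-a}\le1/(1+a)$ gives the following.

**Corollary 2.7.** $CV\le 6m(\tau/\rho)\,e^{-\Delta/(8\rho)}\le 48m\tau/(8\sigma+\Delta)$.

Up to constants and the logarithm, the last expression is the single term $(i,j)=(k,k+1)$ of the earlier sum over all pairs.

## 3 Cardinality with Arbitrary Side Constraints

Let $\mathcal H\subseteq\{0,1\}^m$ be any family of at least two vectors, each with exactly $k$ ones. Examples are spanning trees, perfect matchings, tours, and $k$-subsets subject to budget or conflict constraints. The extension of (1) is
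$$\mathbf x=\arg\max\Big\{\langle\mathbf y,\mathbf x\rangle+\frac\tau2\sum_iH(x_i):\ \mathbf x\in\operatorname{conv}\mathcal H\Big\},\tag{3}$$
with $CV=\sqrt2\,\mathbb E\min_{\mathbf v\in\mathcal H}\|\mathbf x-\mathbf v\|_2$. Let $\mathbf x^*$ be the almost surely unique maximizer of $\langle\mathbf y,\cdot\rangle$ on $\mathcal H$. For an even integer $D\in[2,2k]$, put
$$\mu=k\tau/\sigma,\qquad\Psi=\min\{\sqrt D\,\mu,\ \sqrt{D\mu},\ \sqrt k\}.$$

**Theorem 3.1.** *(a) Suppose that adjacent vertices of $\operatorname{conv}\mathcal H$ differ in at most $D$ coordinates. Then, for all scores,*
$$CV\le\sqrt2\,\mathbb E\|\mathbf x-\mathbf x^*\|_2\le6\Psi.$$
*(b) For all $k,D,\tau,\sigma$, there are $m$ and such a family $\mathcal H$ with $CV\ge\Psi/23$ at $\mathbf s=\mathbf 0$.*

*Proof sketch:* We decompose $\mathbf x-\mathbf x^*$ along the edges at $\mathbf x^*$. This bounds the squared error by a product of two factors. One is small unless some vertex is nearly optimal, and the other counts the coordinates that are cheap to flip. Both have expectations bounded independently of $m$. Products of simplices give the lower bound. The full proof is in Appendix C.5. □

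Adjacent bases of a matroid differ by one exchange (Gelfand et al., 1987), and $D=2k$ is always admissible. This gives the following.

**Corollary 3.2.** *For the bases of any matroid of rank $k$, $CV\le9k\tau/\sigma$. For any family $\mathcal H$ as above, $CV\le9k^{3/2}\tau/\sigma$.*

*Remark* 3.3 (Permutations). The proof of (a) uses only that the regularizer vanishes on $\mathcal H$ and is at most $\sum_iH(x_i)$. It therefore applies to $-\sum_ix_i\log x_i$. So the $n\times n$ Gumbel-Sinkhorn matrix of Mena et al. (2018) is within expected Frobenius distance $O(n^{3/2}\tau/\sigma)$ of the sampled permutation matrix, uniformly in the scores.

## 4 Conclusions

The worst-case violation of the Gumbel-Sinkhorn cardinality layer is governed by $\kappa\tau/\sigma$, with optimal constant $2\log2$. It stays bounded as the number of candidates grows. This remains true under arbitrary side constraints, whose worst-case cost is a factor of order $\sqrt D$.

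## A Related Work

**Differentiable Layers for CO Constraints.** The closest result is Proposition 2.4 of Wang et al. (2023). Its proof averages the inverse-gap bound of Xie et al. (2020) over the noise. The inverse gap is not integrable, which is why an exceptional event is needed. Up to scaling, (1) is also the projection layer of Amos et al. (2019). Wang et al. (2024) extend the architecture to positive linear constraints. Karalias et al. (2025) instead decompose the relaxed output into feasible solutions.

**Soft-to-Hard Convergence.** Mena et al. (2018) and Paulus et al. (2020) prove that perturbed relaxations converge as $\tau\to0$, without a rate. Weed (2018) gives exponential rates for entropic linear programs in terms of a fixed optimality gap. Rastegar (2026) bounds the soft-to-hard error of softmax routing under a tail assumption on the margin.

**Randomly Perturbed Optimization.** The coordinate thresholds in Appendix C.5 come from the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006). Friedlander (2026), building on Friedlander et al. (2025), bounds the stability radius of a 0/1 program under Gaussian noise, and shows that costs tying all vertices are worst for that radius. We adapt the translated-cone argument of these papers to Gumbel noise, using a density-shift estimate in the style of Kalai & Vempala (2005). Their results concern the hard solution and exact regularization, whereas an entropic layer such as (1) never returns a vertex. Integration by parts against the noise is standard for perturbed optimizers (Abernethy et al., 2014; Berthet et al., 2020). The transposition argument in Appendix C.3 follows Hollander et al. (1977).

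## B Limitations

1) We analyze converged layers. Errors from truncating Sinkhorn are not covered, and a small CV does not by itself give an approximation ratio for the CO objective.

2) Theorem 2.5 concerns $\ell_1$ distance. In Frobenius distance, we show that ties are worst asymptotically as $\tau/\sigma\to0$, and otherwise up to an absolute constant.

3) Layer (3) uses the true convex hull, which can be intractable. Theorem 3.1(b) is a worst case over families, so we do not claim that the rate in Remark 3.3 is optimal for permutations.

## C Proof of Theorems

We first fix some notation.

- Replacing $(\mathbf s,\tau,\sigma)$ by $(\mathbf s/\sigma,\tau/\sigma,1)$ changes neither $\mathbf x$ nor $\mathbf x^*$. **We assume $\sigma=1$ throughout.**
- $\psi(g)=1-e^{-g}$, so that $p'=-\psi p$ and $\mathbb E\psi(G_i)=0$.
- $X_i=e^{-G_i}$ are independent standard exponentials, with order statistics $X_{(1)}<\dots<X_{(m)}$. By Rényi (1953),
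$$X_{(j)}=\sum_{i=1}^j\frac{\xi_i}{m-i+1}\qquad(1\le j\le m),\tag{4}$$
where the $\xi_i$ are independent standard exponentials. With $M_j=\mathbb EX_{(j)}$, we have $\kappa=(m-k)M_k$.

### C.1 Proof of Theorem 2.2

**Lemma C.1.** *Let $\mathbf h$ be the indicator of a $k$-set $K$. For $t\in\mathbb R$, put $u_i=2(y_i-t)/\tau$ and*
$$A=\sum_{i\in K}f(u_i),\qquad B=\sum_{i\notin K}f(-u_i).$$
*Then $\|\mathbf x-\mathbf h\|_1\le2\max\{A,B\}$. At $t=t(\mathbf y)$, we have $A=B=\|\mathbf x-\mathbf h\|_1/2$.*

*Proof.* At $t=t(\mathbf y)$, we have $A=\sum_{i\in K}(1-x_i)$ and $B=\sum_{i\notin K}x_i$. These are equal because $\sum_ix_i=k$. The inequality follows since $A$ increases with $t$ and $B$ decreases with $t$. □

**Lemma C.2.** *$W\le\min\{V,\sqrt V\}$ and $V\le2k(m-k)/m$.*

*Proof.* Sort $\mathbf y$ in decreasing order. The errors on the first $k$ coordinates sum to $V/2$, and each is at most $1-x_k$. The other errors sum to $V/2$, and each is at most $x_{k+1}$. Hence
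$$W^2\le V(1-x_k+x_{k+1})\le V\min\{V,1\}.$$
Finally, $V=2(k-\sum_{i\le k}x_i)$ and $\sum_{i\le k}x_i\ge k^2/m$. □

We now build the auxiliary layer. Let
$$S(u)=\frac1{2\log2}\int_{-\infty}^uf(|v|)\,dv,\qquad\ell(a)=-\log(1-a).$$
The function $S$ is $C^1$ with positive derivative, and
$$S(-u)=1-S(u),\qquad S(u)=\frac{\ell(f(|u|))}{2\log2}\quad\text{for }u\le0.\tag{5}$$
Define $z_i(\mathbf y)=S(u_i)$, where $u_i=2(y_i-\vartheta)/\tau$ and $\vartheta=\vartheta(\mathbf y)$ is the unique solution of $\sum_iS(u_i)=k$.

Write $f_i=f(|u_i|)$ and $F=\sum_if_i$. By the implicit function theorem, $\vartheta$ is $C^1$ and $\partial_i\vartheta=f_i/F$. Thus
$$\partial_iz_i=\frac{f_i(1-f_i/F)}{\tau\log2},\qquad\operatorname{div}\mathbf z\ge\frac{F-\max_if_i}{\tau\log2}.\tag{6}$$

**Lemma C.3.** *For every $\mathbf y$, $V\le(2\log2)\,\tau\operatorname{div}\mathbf z(\mathbf y)$.*

*Proof.* Sort $\mathbf y$ in decreasing order, and apply Lemma C.1 with $K=\{1,\dots,k\}$ and $t=\vartheta$. By (6), it suffices to show
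$$\max\{A,B\}\le F-\max_if_i.\tag{7}$$

**Case 1: $u_k\ge0\ge u_{k+1}$.** Here $A=\sum_{i\le k}f_i$ and $B=\sum_{i>k}f_i$. By (5), the equation $\sum_iz_i=k$ says that
$$\prod_{i\le k}(1-f_i)=\prod_{i>k}(1-f_i).$$
Call the common value $1-q$. Each product is at most each of its factors, so $q\ge\max_if_i$. The union bound gives $q\le\min\{A,B\}$. Since $F=A+B$, (7) follows.

**Case 2: $u_k<0$.** Let $I=\{i\le k:u_i\ge0\}$ and $J=\{i\le k:u_i<0\}\ne\emptyset$. Let $F_I$ and $F_J$ be the sums of the $f_i$ over these sets. Put $a=\max_{i\in I}f_i$, with $a=0$ if $I=\emptyset$, and $b=\max_{i\in J}f_i$. Then
$$A=F_I+|J|-F_J,\qquad F=F_I+F_J+B.$$
For $i>k$ we have $f_i\le f_k$. Hence $\max_if_i=\max\{a,b\}\le F_I+F_J$, which gives the bound on $B$ in (7). The bound on $A$ is equivalent to
$$2F_J+B\ge|J|+\max\{a,b\}.\tag{8}$$
By (5), the equation $\sum_iz_i=k$ now reads
$$\sum_{i\notin I}\ell(f_i)=2|J|\log2+\sum_{i\in I}\ell(f_i).$$
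The right side is at least $2|J|\log2+a$.

Put $\gamma=b/\ell(b)$. Since $\ell$ is convex with $\ell(0)=0$, and $f_i\le b$ for $i\notin I$, we have $f_i\ge\gamma\ell(f_i)$ for these $i$. Convexity and $b\le1/2$ give $\gamma\ge1/(2\log2)$. The inequality $\ell(b)\le b/(1-b)$ gives $\gamma\ge1-b$. Therefore
$$F_J+B\ge\gamma\,(2|J|\log2+a)\ge|J|+(1-b)a.$$
Adding $F_J\ge b$ and using $a+b-ab\ge\max\{a,b\}$ proves (8).

**Case 3: $u_{k+1}>0$.** Replace $(\mathbf y,k)$ by $(-\mathbf y,m-k)$. This negates every $u_i$, preserves every $f_i$, and exchanges $A$ and $B$. Case 2 then applies. □

*Proof of Theorem 2.2.* Both $z_i$ and $\partial_iz_i$ are bounded, so integration by parts in each $G_i$ gives
$$\mathbb E\operatorname{div}\mathbf z=\mathbb E\sum_iz_i\,\psi(G_i)=\mathbb E\sum_iz_i(1-X_i).\tag{9}$$
Since $\mathbf z\in[0,1]^m$ has sum $k$, the last sum is at most $\sum_{j\le k}(1-X_{(j)})$. By (4), this has expectation
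$$\sum_{i=1}^k\Big(1-\frac{k-i+1}{m-i+1}\Big)=\kappa.$$
Lemma C.3 now gives $\mathbb EV\le\lambda$. Lemma C.2 and Jensen's inequality give $CV\le\Phi$. □

### C.2 Proof of Theorem 2.3

Relabel the coordinates so that $\mathbf y$ is decreasing. For equal scores, $y_i-y_j=\log(X_{(j)}/X_{(i)})$. Let $n=\min\{k,m-k\}$. Using $2(a^2+b^2)\ge(a+b)^2$, we have for $1\le r\le n$
$$W^2\ge\sum_{i=1}^r(1-x_{k+1-i}+x_{k+i})^2.\tag{10}$$

*Proof of (a).* Let $g=y_k-y_{k+1}$. The function $|f'|$ is even and decreasing on $[0,\infty)$, so
$$x_k-x_{k+1}\le f(-g/\tau)-f(g/\tau)=1-2f(g/\tau).$$
Thus (10) gives $W\ge2f(g/\tau)$. By (4) and dominated convergence, for each $v>0$,
$$\frac{\mathbb P(g\le\tau v)}\tau=\frac1\tau\,\mathbb E\Big[1-e^{-(m-k)X_{(k)}(e^{\tau v}-1)}\Big]\longrightarrow\kappa v\qquad(\tau\to0).$$
Since $\mathbb Ef(g/\tau)=\int_0^\infty\mathbb P(g\le\tau v)|f'(v)|\,dv$, Fatou's lemma yields
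$$\liminf_{\tau\to0}\frac{CV}\tau\ge2\kappa\int_0^\infty v|f'(v)|\,dv=2\kappa\log2.$$
Theorem 2.2 gives the matching upper bound. □

*Proof of (b).* Put
$$a=\frac{\kappa\tau}{48}=\frac{\lambda}{96\log2},\qquad r=\max\{1,\min\{\lfloor a\rfloor,\lceil n/2\rceil\}\},\qquad j=k-r+1.$$
Note that $2(r-1)<n$. By (4), $M_k-M_j\le(r-1)/(m-k)$. Each of the last $r-1$ summands of $M_j$ is at least $1/(2(m-k))$. Hence $M_j\ge M_k/3$.

Also $\mathbb EX_{(j)}^2\le2M_j^2$, so the Paley–Zygmund inequality gives
$$\mathbb P(X_{(j)}\ge M_k/6)\ge1/8.$$
Let $Z=\xi_{j+1}+\dots+\xi_{k+r}$. It has $2r-1$ terms and is independent of $X_{(j)}$. The corresponding denominators in (4) are at least $(m-k)/2$. So on the event above,
$$y_j-y_{k+r}\le\frac{X_{(k+r)}-X_{(j)}}{X_{(j)}}\le\frac{12Z}\kappa.$$
The right side is at most $\tau$ when $Z\le4a$. We have $\mathbb P(Z\le4a)\ge\min\{1,a\}/2$. For $a\ge1$ this is Markov's inequality, and for $a<1$ it is the inequality $1-e^{-4a}\ge a/2$.

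When $y_j-y_{k+r}\le\tau$, (2) and (10) give $W\ge\sqrt r/2$. Therefore
$$CV\ge\frac{\sqrt r\,\min\{1,a\}}{32}.$$
If $a<1$, this equals $\lambda/(3072\log2)\ge\Phi/2200$. If $a\ge1$, then $r\ge\min\{a,n\}/2$ and $\Phi^2\le\min\{\lambda,2n\}\le67\min\{a,n\}$. Thus $CV\ge\Phi/(32\sqrt{134})\ge\Phi/2200$. The only property of the layer used was (2). □

### C.3 Proof of Theorem 2.5

The map $\mathbf y\mapsto\mathbf x$ is Lipschitz, because the objective in (1) is strongly concave. Since $V/2$ is $k$ minus the sum of the $k$ largest $x_i$, the function $V(\mathbf y)$ is symmetric and Lipschitz.

Suppose that $y_1>\dots>y_m$ and $v_1\ge\dots\ge v_m$. Apply Lemma C.1 to $\mathbf y+\mathbf v$, with $K=\{1,\dots,k\}$ and threshold $t(\mathbf y)+v_k$. No term of $A$ or $B$ exceeds its value for $\mathbf y$ at $t(\mathbf y)$. Hence
$$V(\mathbf y+\mathbf v)\le V(\mathbf y)\quad\text{whenever }\mathbf v\text{ is ordered like }\mathbf y.\tag{11}$$

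Let $\chi$ be nondecreasing and Lipschitz, and put $Q=\chi\circ V$. Let $\mathbf s^\pi$ be a uniformly random permutation of $\mathbf s$, independent of $\mathbf G$. For $\theta\ge0$, put $\mathbf Y=\theta\mathbf s^\pi+\mathbf G$. By symmetry,
$$q(\theta):=\mathbb EQ(\theta\mathbf s+\mathbf G)=\mathbb EQ(\mathbf Y).$$
The function $Q$ is Lipschitz, hence differentiable almost everywhere, and $\mathbf G$ has a density. Dominated convergence therefore gives
$$q'(\theta)=\mathbb E\langle\mathbf s^\pi,\nabla Q(\mathbf Y)\rangle=\mathbb E\langle\mathbf v,\nabla Q(\mathbf Y)\rangle,\qquad\mathbf v=\mathbb E[\mathbf s^\pi\mid\mathbf Y].$$

The posterior weight of $\pi$ is proportional to $\prod_ip(Y_i-\theta s_{\pi(i)})$. Suppose that $Y_i>Y_j$, and pair the permutations that differ by swapping positions $i$ and $j$. Since $\log p$ is concave, the member of each pair that gives the larger score to $i$ has at least as much weight as the other. Hence $v_i\ge v_j$.

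Applying (11) to small positive multiples of $\mathbf v$ gives $\langle\mathbf v,\nabla Q(\mathbf Y)\rangle\le0$ almost surely. So $q(1)\le q(0)$. Letting $\chi$ increase to the indicator of $(a,\infty)$ finishes the proof. □

### C.4 Proof of Theorem 2.6

Lemma C.2 gives $CV\le\mathbb EV$. Let $\mathbf h$ indicate $k$ largest entries of $\mathbf s$. Put $\eta_i=1-2h_i\in\{\pm1\}$ and $\delta_i=|s_i-t|$, so that $\eta_i(s_i-t)=-\delta_i$. Splitting at $X_i=1$ and using $\log u\le u-1$, we get
$$\mathbb E\,e^{(|\psi(G_i)|+|G_i|)/4}\le e^{1/4}\int_0^1u^{-1/4}du+\int_1^\infty e^{(u-1)/2-u}du=\tfrac43e^{1/4}+\tfrac2e<e.\tag{12}$$

**Case 1: $\tau\le1$.** We use $\mathbf z$, $u_i$ and $\vartheta$ from Appendix C.1. Since $\mathbb E\psi(G_i)=0$ and $\sum_i(z_i-h_i)=0$, equation (9) gives
$$\mathbb E\operatorname{div}\mathbf z=\mathbb E\sum_i(z_i-h_i)\big(\psi(G_i)+\vartheta-t\big).$$
Put $w_i=\eta_iu_i$ and $a_i=\eta_i(\psi(G_i)+G_i)-\delta_i$. We have $z_i-h_i=\eta_iS(w_i)$ and $\vartheta=s_i+G_i-\tau u_i/2$. So the $i$-th summand equals $S(w_i)(a_i-\tau w_i/2)$.

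For all real $w$ and $v$, we have $S(w)\le\min\{1,e^w\}\le e^{\tau w/8}$ and $v\le4e^{v/4-1}$. The summand is therefore at most $4e^{a_i/4-1}$. By (12), this has expectation at most $4e^{-\delta_i/4}$. Lemma C.3 yields
$$\mathbb EV\le(8\log2)\,\tau\sum_ie^{-\delta_i/4},$$
and $8\log2<6$.

**Case 2: $\tau>1$.** Use $V\le\|\mathbf x-\mathbf h\|_1$, Lemma C.1 at the threshold $t$, and $f(-w)\le e^{w/8}$. These give
$$V\le2\sum_if\big(2(\delta_i-\eta_iG_i)/\tau\big)\le2\sum_ie^{-\delta_i/(4\tau)}e^{|G_i|/4}.$$
The claim follows from (12) and $2e<6$. □

### C.5 Proof of Theorem 3.1

Here $\mathbf x$ is given by (3) and $V=\|\mathbf x-\mathbf x^*\|_1$. Put $c(\mathbf v)=\langle\mathbf y,\mathbf x^*-\mathbf v\rangle$, and define
$$R=\min_{\mathbf v\in\mathcal H\setminus\{\mathbf x^*\}}\frac{c(\mathbf v)}{\|\mathbf v-\mathbf x^*\|_1},\qquad d_i=\min_{\mathbf v\in\mathcal H:\ v_i\ne x_i^*}c(\mathbf v).$$
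Coordinates that are constant on $\mathcal H$ have no error and are omitted from the sums over $i$.

**Lemma C.4.** $V\le e^{1-R/\tau}\sum_ie^{-d_i/(D\tau)}$.

*Proof.* A polytope lies in the cone spanned by its edges at any vertex (Ziegler, 1995, Lemma 3.6). So $\mathbf x-\mathbf x^*=\sum_{\mathbf v}\alpha_{\mathbf v}(\mathbf v-\mathbf x^*)$, where $\alpha_{\mathbf v}\ge0$ and $\mathbf v$ ranges over the neighbors of $\mathbf x^*$.

Let $C_{\mathbf v}=\{i:v_i\ne x_i^*\}$. In each coordinate, all nonzero terms of the decomposition have the same sign. Therefore
$$b_i:=|x_i-x_i^*|=\sum_{\mathbf v:\,i\in C_{\mathbf v}}\alpha_{\mathbf v}.$$
For each neighbor, $c(\mathbf v)\ge R|C_{\mathbf v}|$ and $c(\mathbf v)\ge\max_{i\in C_{\mathbf v}}d_i\ge\sum_{i\in C_{\mathbf v}}d_i/D$. Average these two bounds and sum with weights $\alpha_{\mathbf v}$. With $a_i=(R+d_i/D)/\tau$, this gives
$$c(\mathbf x)\ge\frac\tau2\sum_ia_ib_i.$$
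Comparing $\mathbf x$ with $\mathbf x^*$ in (3) gives
$$c(\mathbf x)\le\frac\tau2\sum_iH(b_i)\le\frac\tau2\sum_ib_i(1-\log b_i).$$
Hence $V=\sum_ib_i\le\sum_ib_i(2-a_i-\log b_i)$. The lemma follows from $\max_{b\ge0}b(2-a-\log b)=e^{1-a}$. □

**Lemma C.5.** *For $a>0$, $\mathbb P(R\le a)\le2ka$ and $\sum_i\mathbb P(d_i\le a)\le2k\sinh a$.*

*Proof.* Both bounds use $p(g+a)\ge e^{-a}p(g)$.

Let $N_{\mathbf v}$ be the set of $\mathbf y$ for which $\mathbf v\in\mathcal H$ is the unique maximizer. All members of $\mathcal H$ have $k$ ones, so $2\langle\mathbf v,\mathbf v-\mathbf w\rangle=\|\mathbf v-\mathbf w\|_1$ for $\mathbf w\in\mathcal H$. Thus $\mathbf y\in N_{\mathbf v}+2a\mathbf v$ implies $\mathbf x^*=\mathbf v$ and $R>a$. These translates are disjoint, and each shifts $k$ coordinates by $2a$. Hence
$$\mathbb P(R>a)\ge\sum_{\mathbf v}e^{-2ka}\,\mathbb P(\mathbf y\in N_{\mathbf v})=e^{-2ka}\ge1-2ka.$$

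For the second bound, condition on all $y_j$ with $j\ne i$. There is a threshold $\theta$ such that, almost surely, $x_i^*=\mathbf 1\{G_i>\theta\}$ and $d_i=|G_i-\theta|$. The Gumbel survival function $\bar P$ satisfies $\bar P(g+a)\ge e^{-a}\bar P(g)$, so
$$\bar P(\theta-a)-\bar P(\theta+a)\le(e^a-e^{-a})\bar P(\theta).$$
Thus $\mathbb P(d_i\le a)\le2\sinh(a)\,\mathbb Ex_i^*$. Summing over $i$ proves the bound. □

*Proof of (a).* We have $2\|\mathbf x-\mathbf x^*\|_2^2\le2V\le4k$. If $D\tau>1/2$, then $D\le2k$ gives $\Psi\ge\sqrt{k/8}$, so $6\Psi\ge2\sqrt k$ and the claim holds.

Now let $\eta=D\tau\le1/2$. Integrating the bounds of Lemma C.5 gives $\mathbb Ee^{-R/\tau}\le\min\{1,2\mu\}$ and
$$\mathbb E\sum_ie^{-d_i/\eta}\le\frac{2k}\eta\int_0^\infty e^{-a/\eta}\sinh a\,da=\frac{2k\eta}{1-\eta^2}\le\frac83D\mu.$$
By Lemma C.4 and the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt{2V}\le\Big(\frac{16e}3\,D\mu\min\{1,2\mu\}\Big)^{1/2}\le6\min\{\sqrt D\mu,\sqrt{D\mu}\}.$$
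Together with $\sqrt{2V}\le2\sqrt k$, this proves (a). □

*Proof of (b).* Let $d=D/2$ and $q=\lfloor k/d\rfloor\ge k/(2d)$. Take $q$ blocks, each made of $L$ disjoint groups of $d$ coordinates. A feasible vector selects one whole group from each block, together with $k-qd$ extra coordinates that always equal one. The convex hull is a product of simplices, and all its edges have Hamming length $D$.

Let $\mathbf s=\mathbf 0$. Problem (3) separates over the blocks. Within a block, $\mathbf x$ is constant on each group, and the $L$ group values solve (1) with cardinality one and temperature $d\tau$. The inputs to this problem are independent copies of $Y=G_1+\dots+G_d$.

Call a block *close* if its two largest inputs differ by at most $d\tau$. In a close block, the two largest group values differ by at most $1/2$ by (2), and they sum to at most $1$. So all group values are at most $3/4$. Each close block therefore contributes at least $d/8$ to $2\|\mathbf x-\mathbf v\|_2^2$, for every $\mathbf v\in\mathcal H$.

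The density of $Y$ is positive and log-concave, so its hazard rate is nondecreasing. The hazard rate tends to $1$, because $\mathbb Ee^{\theta Y}$ is finite exactly when $\theta<1$. Given that the second largest input equals $u$, the largest has the law of $Y$ conditioned on $Y>u$. As $L\to\infty$, the second largest input tends to infinity in probability. The probability that a block is close thus tends to $1-e^{-d\tau}$. Fix $L$ so that this probability is at least $\min\{1,d\tau\}/2$.

The number $N$ of close blocks is binomial, with mean $\nu\ge\min\{k/d,\mu\}/4$ and $\mathbb EN^2\le\nu+\nu^2$. By Hölder's inequality,
$$\mathbb E\sqrt N\ge\frac{\nu^{3/2}}{(\mathbb EN^2)^{1/2}}\ge\frac{\min\{\nu,\sqrt\nu\}}{\sqrt2}.$$
Since $k/d\ge1$, we conclude that
$$CV\ge\sqrt{d/8}\;\mathbb E\sqrt N\ge\frac{\sqrt d}{16}\min\big\{\mu,\sqrt\mu,\sqrt{k/d}\big\}\ge\frac\Psi{23}.\qquad\square$$
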